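# Sharp Kolmogorov Inequalities for the Partial Sums of Independent Bernoulli and Bounded Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the probability that the average of independent $[0,1]$-valued random variables, with possibly different distributions, exceeds its mean by at least $\epsilon$ at some time $k\ge n$. When the running means from time $n$ on are at most $\frac12-\epsilon$, we find the best possible bound for every even $n\ge(6+1/\epsilon)^2$. With no restriction on the means, we find the best possible bound up to a factor that tends to 1 as $\epsilon\to0$, uniformly in $n$.

*Keywords and phrases:* Kolmogorov inequalities, Bernoulli random variables, time-uniform bounds, extremal problems.

## 1. Introduction

Throughout, $Y_1,Y_2,\dots$ are independent random variables with values in $[0,1]$ and $E(Y_i)=p_i$. For $0<\epsilon<1$ put

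$$Q_n=P(\bar Y_k-\bar p_k\ge\epsilon\ \text{ for some }k\ge n),\qquad \bar Y_k=\frac1k\sum_{i=1}^kY_i,\quad \bar p_k=\frac1k\sum_{i=1}^kp_i .$$

For identically distributed Bernoulli variables, Kolmogorov (1963) obtained the bound $e^{-2n\epsilon^2(1-\epsilon)}$. It was refined by Turner, Young and Seaman (1992), Christofides (1994) and Giuliano Antonini, Kruglov and Volodin (2023), among others. Bernoulli variables with unequal means were treated by Turner, Young and Seaman (1995) and by Mavrikiou (2007). Theorem 3.3 of the latter paper bounds $P[\sup_{k\ge n}(\bar Y_k-\bar p_k)>\epsilon]$, which is at most $Q_n$, by

$$(1-4\epsilon^2)^{n/2}\qquad\text{if }\epsilon<\tfrac12\text{ and either }\bar p_k+\epsilon<\tfrac12\text{ or }\bar p_k\ge\tfrac12+\tfrac\epsilon3, \tag{1}$$

and in general by

$$\exp\{-n(2\epsilon^2+\tfrac13\epsilon^4e^{\epsilon^2/4})\}. \tag{2}$$

The best exponent is known. Let

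$$g(p,\epsilon)=(p+\epsilon)\ln\frac{p+\epsilon}{p}+(1-p-\epsilon)\ln\frac{1-p-\epsilon}{1-p},\qquad L=L(\epsilon)=\min_{0<p<1-\epsilon}g(p,\epsilon).$$

The time-uniform Chernoff bound of Howard, Ramdas, McAuliffe and Sekhon (2020, Theorem 1) yields $Q_n\le e^{-nL}$. This already improves (2), because $L\ge2\epsilon^2+\frac49\epsilon^4$; see Fedotov, Harremoës and Topsøe (2003). For the single time $k=n$, Hoeffding (1956) found the extremal Bernoulli sums, and Talagrand (1995) and Bentkus (2004) supplied, up to absolute constants, the factors missing from the bounds of Hoeffding (1963). For identically distributed variables, the asymptotics of $Q_n$ were studied by Robbins and Siegmund (1970) and Siegmund (1975).

Our subject is the largest possible value of $Q_n$ itself, which to our knowledge has not been identified before. Let $\epsilon<\frac12$ and $\bar p_k+\epsilon\le\frac12$ for all $k\ge n$. We prove that for even $n\ge(6+1/\epsilon)^2$

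$$Q_n\le P\Big(S_n\ge\frac n2\Big)+P\Big(S_n>\frac n2\Big)\le\frac{(1-4\epsilon^2)^{n/2}}{\epsilon\sqrt{2\pi n}}, \tag{3}$$

where $S_n$ is binomial with parameters $n$ and $\frac12-\epsilon$. The first bound is attained. As $\epsilon\to0$, the sharp threshold for its validity is $n\epsilon^2\approx0.0936$.

With no restriction on the means, we improve $e^{-nL}$ for every $n\ge2$ and determine the supremum of $Q_n$ asymptotically as $\epsilon\to0$, uniformly in $n$. For $n\epsilon^2\ge3$ it equals $(2+O(\epsilon^2))\bar\Phi(\sqrt{2nL})$, where $\bar\Phi$ is the standard normal tail.

Several ingredients are classical. We condition at time $n$ as in Robbins and Siegmund (1970), tilt exponentially as in Bahadur and Ranga Rao (1960), and compare a Fourier integral of a product with one having equal factors, in the spirit of Haagerup (1981). The main new step is Lemma 2.2. It shows that a summand which enlarges the Fourier integral must lose a definite amount in its moment generating function.

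## 2. Preliminaries

Fix $0<p<1-\epsilon$, write $g=g(p,\epsilon)$ and $a=p+\epsilon$, and put

$$h=\ln\frac{a(1-p)}{p(1-a)},\qquad\theta=\tanh\frac h2,\qquad r=|2a-1|,\qquad\beta=\frac{\epsilon}{hp(1-p)} .$$

Then

$$h=\int_p^{a}\frac{ds}{s(1-s)},\qquad g=\int_0^\epsilon\frac{(\epsilon-s)\,ds}{(p+s)(1-p-s)},\qquad\frac{\partial g}{\partial p}=h(1-\beta). \tag{4}$$

Thus $g$ is strictly convex in $p$, with derivative running from $-\infty$ to $\infty$. It has a unique minimizer $p^*$, and $\beta-1$ has the sign of $p^*-p$. By the first formula in (4), $\beta>1$ if $a\le\frac12$ and $\beta<1$ if $p\ge\frac12$. Hence $\frac12-\epsilon<p^*<\frac12$.

Let $M(\mu)=1-\mu+\mu e^h$, $M_2(\mu)=1-\mu+\mu e^{2h}$ and $\Lambda(y)=y-1-\ln y$. For a $[0,1]$-valued $Y$ with mean $\mu$, define

$$\xi(Y)=Y-a-\beta(\mu-p).$$

Since $g=ha-\ln M(p)$ and $\beta h=(e^h-1)/M(p)$,

$$Ee^{h\xi(Y)}=e^{-g-\delta(Y)},\qquad\delta(Y)=\Lambda\Big(\frac{M(\mu)}{M(p)}\Big)+\ln\frac{M(\mu)}{Ee^{hY}} . \tag{5}$$

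Both terms of $\delta(Y)$ are nonnegative, the second by convexity.

Put $x(\mu)=1-(1+\theta)/M(\mu)\in[-\theta,\theta]$. From $e^h=(1+\theta)/(1-\theta)$ and $M_2=(1+e^h)M-e^h$ we get

$$x(p)=\theta(2a-1),\qquad(1-\theta^2)\frac{M_2(\mu)}{M(\mu)^2}=1-x(\mu)^2 . \tag{6}$$

The second identity contains the Kantorovich inequality for Bernoulli variables.

We need two standard facts. First, let $T_k$ be the partial sums of independent variables $\xi_i$ with $Ee^{\lambda\xi_i}\le1$, where $\lambda>0$. The maximal inequality of Ville (1939) for nonnegative supermartingales, applied conditionally on $T_n$, gives

$$P(T_k\ge0\text{ for some }k\ge n)\le E\min\{1,e^{\lambda T_n}\}. \tag{7}$$

Second, suppose that $\epsilon<\frac12$ and that $Y_i$ is Bernoulli with mean $\frac12-\epsilon$ for all $i>n$. Then $Y_i-p_i-\epsilon=\pm\frac12$ for $i>n$, and the gambler's ruin formula gives

$$Q_n=E\min\{1,e^{h_0\lfloor2U\rfloor}\},\qquad U=\sum_{i=1}^n(Y_i-p_i-\epsilon),\quad h_0=\ln\frac{1+2\epsilon}{1-2\epsilon}. \tag{8}$$

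**Lemma 2.1**

Let $\chi=1$ if $p=\frac12-\epsilon$ or $p=p^*$, and let $\chi=h^2/(8g)$ otherwise. Put $\eta=h/\chi$. Then $0<\eta\le h$, and $Ee^{(h+\eta)\xi(Y)}\le1$ for every $[0,1]$-valued $Y$.

**Proof:** By convexity we may assume that $Y$ is Bernoulli, with mean $\mu$. Write $\xi=\xi(Y)$.

If $p=\frac12-\epsilon$, then $\theta=2\epsilon$ and $e^{-2g}=1-\theta^2$. By (6) and (5), $Ee^{2h\xi}\le(Ee^{h\xi})^2/(1-\theta^2)\le1$.

If $p=p^*$, then $\beta=1$ and $\xi=Y-\mu-\epsilon$. It suffices to prove $\psi(2h)\le2h\epsilon$, where

$$\psi(s)=\max_{0\le\mu\le1}\,[\ln(1-\mu+\mu e^s)-s\mu].$$

Let $\ell(t)=\coth t-1/t$. The maximum is attained at $\mu_s=\frac1s-\frac1{e^s-1}=\frac12(1-\ell(s/2))$, and $\psi'(s)=s\mu_s(1-\mu_s)$. The equation $\beta=1$ gives $p=\mu_h$ and $\epsilon=\psi'(h)$, which is the parametrization of Fedotov, Harremoës and Topsøe (2003). Now

$$2\psi'(2t)=t(1-\ell(t)^2)=\ell(t)+(t\coth t)',$$

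and the derivative of this function is

$$\ell'(t)+2\Big(\frac t{\sinh t}\Big)^2\,\frac{\ell(t)}t .$$

The function $\ell$ is positive, vanishes at $0$, and is concave by Lazarević's inequality $\cosh t\le(\sinh t/t)^3$. So the last display decreases in $t$, and $\psi'$ is concave. Therefore $\psi(2h)=\int_0^{2h}\psi'\le2h\psi'(h)=2h\epsilon$.

In the remaining case let $c(s)=\ln Ee^{s\xi}$. Since $c(0)=0$ and $c''\le\frac14$, the function $c(s)/s-s/8$ is nonincreasing. By (5),

$$\frac{c(h+\eta)}{h+\eta}\le-\frac gh+\frac\eta8=0 .$$

For $\mu=p$ we have $c(h)=-g$ and $c'(h)=0$. Hence $0=c(0)\le-g+h^2/8$, that is, $\eta\le h$. ∎

Call $Y$ *two-valued* if it takes at most two values $y_0\le y_1$ in $[0,1]$. For such $Y$ put

$$b=y_1-y_0,\qquad q=\frac{e^{hy_1}P(Y=y_1)}{Ee^{hY}},\qquad v(Y)=4q(1-q)\frac{\tanh^2(bh/2)}{\theta^2}\in[0,1].$$

**Lemma 2.2**

If $Y$ is two-valued, then

$$\delta(Y)\ge\frac{\theta^2}{2(1+2\theta)^2}\Big(\sqrt{1-v(Y)}-r\Big)_+^2 .$$

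**Proof:** Write $v=v(Y)$ and $\gamma=1+2\theta$, and let $M,M_2,x$ be evaluated at $\mu=EY$. Put

$$Z=e^{hY},\qquad d=1-\frac{EZ}M\in[0,1),\qquad\kappa=(1-\theta^2)\frac{EZ^2}{(EZ)^2}\ge1-\theta^2 .$$

If $z_0\le z_1$ are the values of $Z$, then $\tanh(bh/2)=(z_1-z_0)/(z_1+z_0)$. It follows that

$$\theta^2v=\Big(1-\tanh^2\frac{bh}2\Big)\frac{\operatorname{Var}Z}{(EZ)^2}\ge\kappa-(1-\theta^2).$$

Thus $\theta^2(1-v)\le1-\kappa$.

The function $y\mapsto4e^he^{hy}-e^{2hy}$ is convex on $[0,1]$, so $M_2-EZ^2\le4e^h(M-EZ)$. With (6) and $M\ge1$, this gives

$$1-x^2\le\kappa(1-d)^2+4(1+\theta)^2d .$$

Consequently,

$$\begin{aligned}\theta^2(1-v)&\le x^2+4(1+\theta)^2d-(1-\theta^2)(2d-d^2)\\&\le x^2+2\gamma^2\Big(d+\frac{d^2}2\Big)\le x^2+2\gamma^2\Delta,\end{aligned}$$

where $\Delta=-\ln(1-d)$ is the second term of $\delta(Y)$. With $x_0=x(p)$, the first term is

$$\Lambda\Big(\frac{1-x_0}{1-x}\Big)=\int_{x_0}^x\frac{t-x_0}{(1-t)^2}\,dt\ge\frac{(x-x_0)^2}{2\gamma^2}.$$

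By the triangle inequality in the plane,

$$\theta\sqrt{1-v}\le|x_0|+\sqrt{(x-x_0)^2+2\gamma^2\Delta}\le\theta r+\gamma\sqrt{2\delta(Y)}. \qquad ∎$$

Let $C$ be a standard Cauchy variable. For integers $m\ge0$ and $0\le v\le1$ define

$$V=\frac{\theta^2C^2}{1+\theta^2C^2},\qquad A_m(\theta,v)=E(1-vV)^m,\qquad A_m(\theta)=A_m(\theta,1).$$

For $\tau\ge0$ and $t=\tanh(\tau/2)$, the variables $e^{\mathrm i\tau C}$ and $(1+\mathrm itC)/(1-\mathrm itC)$ lie on the unit circle. By the Poisson formula for the upper half-plane, both have $j$-th moment $e^{-j\tau}$ for $j\ge0$. They therefore have the same law, and

$$\sin^2\frac{\tau C}2\ \overset{d}{=}\ \frac{t^2C^2}{1+t^2C^2}. \tag{9}$$

**Lemma 2.3**

Let $Y_1,\dots,Y_n$ be two-valued. Put $\phi_i(u)=Ee^{(h+\mathrm iu)Y_i}/Ee^{hY_i}$, $\bar v=\frac1n\sum_{i=1}^nv(Y_i)$ and $m=\lfloor n/2\rfloor$. Then

$$E\prod_{i=1}^n|\phi_i(hC)|\le A_m(\theta,\bar v).$$

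**Proof:** We have $|\phi_i(u)|^2=1-4q_i(1-q_i)\sin^2(b_iu/2)$. By (9), $F_i=|\phi_i(hC)|$ has the same law as

$$F_i^*=\Big(1-\frac{v(Y_i)\,\theta^2C^2}{1+\tanh^2(b_ih/2)\,C^2}\Big)^{1/2}\le(1-v(Y_i)V)^{1/2}.$$

Each $F_i^*$ is a nonincreasing function of $|C|$, so the events $\{F_i^*>t_i\}$ are nested. The usual rearrangement argument gives

$$E\prod_iF_i=\int_{[0,1]^n}P(F_i>t_i\text{ for all }i)\,dt\le\int_{[0,1]^n}\min_iP(F_i>t_i)\,dt=E\prod_iF_i^* .$$

By the arithmetic-geometric mean inequality, $\prod_iF_i^*\le(1-\bar vV)^{n/2}\le(1-\bar vV)^m$. ∎

Let $G$ be standard normal and independent of $C$. Computing $Ee^{\mathrm izCG}$ in both orders shows that, for $z\ge0$,

$$H(z):=Ee^{-z^2C^2/2}=Ee^{-z|G|}=2e^{z^2/2}\bar\Phi(z).$$

The function $H$ decreases, while $zH(z)=\sqrt{2/\pi}\int_0^\infty e^{-t-t^2/(2z^2)}dt$ increases strictly from $0$ to $\sqrt{2/\pi}$. Let $z_0\approx0.612$ be the root of $\sqrt{2\pi}\,zH(z)=1$.

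**Lemma 2.4**

Let $m\ge1$ and $z=\theta\sqrt{2m}$.

(a) $A_m(\theta)\le1/(\theta\sqrt{\pi m})$, and $A_{j+1}(\theta)\ge\frac{2j+1}{2j+2}A_j(\theta)$ for $j\ge0$.

(b) $A_m(\theta,v)\le\min\{1,A_m(\theta)/v\}$.

(c) If $z\ge2$, then $1/A_m(\theta)\le1+1.26z$ and $A_m(\theta)=(1+O(1/m))H(z)$, with an absolute implied constant.

**Proof:** (a) The substitution $\theta C=\tan s$ gives

$$A_j(\theta)=\frac2\pi\int_0^{\pi/2}\cos^{2j}s\;\frac{\theta}{\theta^2\cos^2s+\sin^2s}\,ds .$$

Without the last fraction, the right side would equal $\binom{2j}j4^{-j}$, which is at most $(\pi j)^{-1/2}$ for $j\ge1$. The fraction is at most $1/\theta$, which gives the first claim. The fraction and $\cos^2s$ both decrease, so Chebyshev's integral inequality for the measure $\cos^{2j}s\,ds$ gives the second.

(b) By (a), $(j+1)A_j(\theta)$ is nondecreasing in $j$. Let $J$ be binomial with parameters $m$ and $v$. Expanding $(1-v+v(1-V))^m$, we get

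$$A_m(\theta,v)=EA_J(\theta)\le A_m(\theta)\,E\frac{m+1}{J+1}\le\frac{A_m(\theta)}v .$$

(c) For $y\ge0$ we have $0\le(1+y)^{-m}-e^{-my}\le\frac12my^2(1+y)^{-m}$. The density of $\theta C$ is at most $1/(\pi\theta)$, and $z\ge2$ forces $m\ge3$. Hence

$$0\le A_m(\theta)-H(z)\le\frac m{2\pi\theta}\int_{-\infty}^\infty\frac{t^4\,dt}{(1+t^2)^m}=O\Big(\frac1{mz}\Big).$$

The standard lower bound for Mills' ratio gives $1/H(z)\le\sqrt{\pi/2}\,(z+1/z)\le1+1.26z$. Both claims follow. ∎

The factor by which we shall improve the exponential bounds is

$$R_m(\theta,r)=\max_{0\le v\le1}\ e^{-N(\sqrt{1-v}-r)_+^2}A_m(\theta,v),\qquad N=\frac{m\theta^2}{(1+2\theta)^2}.$$

For $m\ge1$ it is less than 1, because the first factor is less than 1 at $v=0$ and the second is less than 1 for $v>0$.

**Lemma 2.5**

Let $z=\theta\sqrt{2m}$.

(a) If $z\ge2+6\theta$, then $R_m(\theta,0)=A_m(\theta)$.

(b) If $(1-r)z\ge3+7\theta$, then $R_m(\theta,r)\le\frac{1+r^2}{1-r^2}A_m(\theta)$.

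**Proof:** If $\alpha>0$ and $\lambda\ge\alpha^{-1/2}$, then

$$e^{-\lambda u}\min\Big\{1,\frac\alpha{1-u}\Big\}\le\alpha\qquad(0\le u\le1). \tag{10}$$

This is clear for $\alpha\ge1$. For $\alpha<1$, the left side is log-convex on $[0,1-\alpha]$ and decreasing on $[1-\alpha,1]$. It equals $\alpha$ at $0$. It is at most $\alpha$ at $1-\alpha$, because $\ln(1/\alpha)\le(1-\alpha)/\sqrt\alpha$.

Put $w=(1-r)z/(1+2\theta)$, so that $N(1-r)^2=w^2/2$.

(a) Here $r=0$ and $w\ge2+\frac23\theta$. Therefore

$$\frac{w^3}4\ge2+2\theta+\frac23\theta^2\ge\frac12+1.26(1+2\theta).$$

Multiplying by $w$ gives $N^2\ge1+1.26z\ge1/A_m(\theta)$. Lemma 2.4(b) and (10) give $R_m(\theta,0)\le A_m(\theta)$, and $v=1$ gives equality.

(b) Let $\alpha=\frac{1+r^2}{1-r^2}A_m(\theta)$. If $v\ge1-r^2$, then $A_m(\theta,v)\le\alpha$ by Lemma 2.4(b). Otherwise write $\sqrt{1-v}=(r+y)/(1+ry)$ with $0<y\le1$. Then

$$\sqrt{1-v}-r\ge(1-r)y,\qquad\frac1v=\frac{(1+ry)^2}{(1-r^2)(1-y^2)}\le\frac{1+r^2}{1-r^2}\cdot\frac{e^{y^2}}{1-y^2}.$$

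The expression being maximized is thus at most the left side of (10), with $u=y^2$ and $\lambda=w^2/2-1$.

It remains to check that $\lambda^2\ge1/\alpha$. Lemma 2.4(c) and $(1+r)/(1+r^2)\le\frac54$ give $1/\alpha\le1+1.6(1+2\theta)w$. Since $w\ge3+\theta/3$,

$$\lambda^2=1+w\Big(\frac{w^3}4-w\Big)\ge1+w(3.75+1.9\theta)\ge1+1.6(1+2\theta)w. \qquad ∎$$

The last lemma treats bounded values of $n\epsilon^2$. For $z\ge0$ define the continuous positive functions

$$\Psi(z,v)=E\min\{1,e^{2z(\sqrt v\,G-z)}\},\qquad\Psi(z)=\max_{0\le v\le1}\Psi(z,v).$$

Completing the square gives $\Psi(z,1)=2\bar\Phi(z)$.

**Lemma 2.6**

(a) If $z\ge z_0$, then $\Psi(z)=2\bar\Phi(z)$, and for $z>z_0$ the maximum is attained only at $v=1$. If $0<z<z_0$, then $\Psi(z)>2\bar\Phi(z)$.

(b) Let $\epsilon\to0$ and $2\epsilon\sqrt n\to z<\infty$, where the laws of the $Y_i$ may vary with $\epsilon$. If $\frac4n\sum_{i\le n}\operatorname{Var}Y_i\to v$, then $\limsup Q_n\le\Psi(z,v)$.

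(c) In the same limit, for each $v\in[0,1]$ there are Bernoulli sequences with all $p_i\le\frac12-\epsilon$ and $\liminf Q_n\ge\Psi(z,v)$.

**Proof:** (a) Let $z,v>0$ and let $\varphi_v$ be the density of $\sqrt v\,G$. The heat equation and two integrations by parts give

$$\frac{\partial\Psi}{\partial v}=z\varphi_v(z)\,[I(v)-1],\qquad I(v)=\int_0^\infty\big(e^{zt-t^2/2}\big)^{1/v}\,2ze^{-2zt}\,dt .$$

Here $I(1)=\sqrt{2\pi}\,zH(z)$, so $I(1)-1$ has the sign of $z-z_0$. Jensen's inequality gives $I(v)\ge I(1)^{1/v}$ for $v\le1$. The claims follow.

(b) Let $W=\sum_{i\le n}(Y_i-p_i)$. Hoeffding's lemma gives $Ee^{8\epsilon(Y_i-p_i-\epsilon)}\le1$, so by (7)

$$Q_n\le E\min\{1,e^{8\epsilon W-8n\epsilon^2}\}.$$

The summands of $8\epsilon W$ are bounded by $8\epsilon$, and its variance tends to $4z^2v$. Hence it converges in law to $2z\sqrt v\,G$, by Lindeberg's theorem, or by Chebyshev's inequality if $zv=0$. Also $8n\epsilon^2\to2z^2$.

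(c) Take $p_i=0$ for $vn<i\le n$ and $p_i=\frac12-\epsilon$ otherwise. By (8),

$$Q_n\ge e^{-h_0}E\min\{1,e^{2h_0(W-n\epsilon)}\}.$$

Since $h_0\sim4\epsilon$, the right side tends to $\Psi(z,v)$ as in (b). ∎

## 3. Main Results

From now on $m=\lfloor n/2\rfloor$.

**Theorem 3.1**

Let $n\ge2$ and $0<p<1-\epsilon$. Suppose that $p$ lies between $p^*$ and $\bar p_k$, endpoints included, for every $k\ge n$. Then, with $\theta,r,\chi$ as in Section 2,

$$Q_n\le e^{-ng(p,\epsilon)}\min\{1,\chi R_m(\theta,r)\}.$$

If also $(1-r)\theta\sqrt{2m}\ge3+7\theta$, then

$$Q_n\le\chi\,\frac{1+r^2}{1-r^2}\cdot\frac{e^{-ng(p,\epsilon)}}{\theta\sqrt{\pi m}} .$$

**Proof:** Every law on $[0,1]$ is a mixture of two-valued laws with the same mean. Conditioning on independent mixing variables expresses $Q_n$ as an average of the same probabilities for two-valued sequences with the same $p_i$. We may therefore assume that all $Y_i$ are two-valued.

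Let $T_k=\sum_{i\le k}\xi(Y_i)$. The hypothesis says that $(\beta-1)(\bar p_k-p)\le0$ for $k\ge n$, so

$$\frac{T_k}k=\bar Y_k-\bar p_k-\epsilon-(\beta-1)(\bar p_k-p)\ge\bar Y_k-\bar p_k-\epsilon .$$

Take $C$ independent of the $Y_i$. By (7), Lemma 2.1 and (5),

$$\begin{aligned}Q_n&\le E\min\{1,e^{(h+\eta)T_n}\}\\&\le Ee^{hT_n-\eta|T_n|}\\&=Ee^{(h+\mathrm i\eta C)T_n}\\&\le e^{-ng-\sum_{i\le n}\delta(Y_i)}\,E\prod_{i=1}^n|\phi_i(\eta C)| .\end{aligned}$$

In particular $Q_n\le e^{-ng}$.

The density of $\eta C$ is at most $h/\eta=\chi$ times that of $hC$. By Lemma 2.3, the last expectation is thus at most $\chi A_m(\theta,\bar v)$. The function $u\mapsto(\sqrt u-r)_+^2$ is convex, so Lemma 2.2 and Jensen's inequality give $\sum_{i\le n}\delta(Y_i)\ge N(\sqrt{1-\bar v}-r)_+^2$. Hence

$$Q_n\le\chi\,e^{-ng}\,e^{-N(\sqrt{1-\bar v}-r)_+^2}A_m(\theta,\bar v). \tag{11}$$

This proves the first bound. The second follows from Lemmas 2.5(b) and 2.4(a). ∎

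Under the first condition in (1), this argument gives the exact answer for large even $n$.

**Theorem 3.2**

Let $\epsilon<\frac12$, consider sequences with $\bar p_k+\epsilon\le\frac12$ for all $k\ge n$, and put

$$B_n=(1-4\epsilon^2)^{n/2}A_m(2\epsilon).$$

(a) If $2m\ge(6+1/\epsilon)^2$, then

$$Q_n\le B_n\le\frac{(1-4\epsilon^2)^{n/2}}{2\epsilon\sqrt{\pi m}} .$$

(b) If $n$ is even, then $B_n=P(S_n\ge n/2)+P(S_n>n/2)$, with $S_n$ as in (3). Moreover, $Q_n=B_n$ when all $Y_i$ are Bernoulli with mean $\frac12-\epsilon$.

(c) Let $c_0=z_0^2/4\approx0.0936$. For each $c>c_0$ there is $\epsilon_c>0$ such that $Q_n\le B_n$ whenever $\epsilon\le\epsilon_c$ and $n\epsilon^2\ge c$. If instead $\epsilon\to0$ and $n\epsilon^2\to c\in(0,c_0)$, there are Bernoulli sequences satisfying the hypothesis with $\liminf Q_n/B_n>1$.

**Proof:** Take $p=\frac12-\epsilon$. Then $\bar p_k\le p<p^*$ for $k\ge n$, and

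$$h=h_0,\qquad\theta=2\epsilon,\qquad r=0,\qquad\chi=1,\qquad e^{-g}=\sqrt{1-4\epsilon^2}.$$

(a) The assumption is $\theta\sqrt{2m}\ge2+6\theta$. Apply Theorem 3.1 and Lemmas 2.5(a) and 2.4(a).

(b) For this sequence $U=S_n-n/2$, and (8) reads $Q_n=E\min\{1,e^{2hU}\}$. Since $e^{-2hj}P(U=-j)=P(U=j)$, we get $Q_n=P(U\ge0)+P(U>0)$. On the other hand, $Ee^{(h+\mathrm iu)(Y_i-1/2)}=\sqrt{1-\theta^2}\cos(u/2)$. By (9),

$$Q_n=Ee^{hU-h|U|}=(1-\theta^2)^mE\cos^{2m}(hC/2)=B_n .$$

(c) If $\epsilon\to0$ and $2\epsilon\sqrt n\to z\in(0,\infty)$, dominated convergence gives $A_m(\theta,u)\to H(z\sqrt u)$ for each $u\in[0,1]$. In particular $B_n\to2\bar\Phi(z)$. The second assertion now follows from Lemma 2.6(a) and (c).

Suppose that the first assertion fails for some $c>c_0$. Then there are sequences with $\epsilon\to0$, $n\epsilon^2\ge c$ and $Q_n>B_n$. As in the proof of Theorem 3.1, we may take them two-valued. By (a), $n\epsilon^2$ is bounded. Along a subsequence, $2\epsilon\sqrt n\to z>z_0$ and $\bar v\to v$.

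Since $v(Y_i)=4\operatorname{Var}(Y_i)(1+O(\epsilon))$ uniformly in $i$, Lemma 2.6(b) gives $2\bar\Phi(z)\le\Psi(z,v)$. By Lemma 2.6(a), $v=1$.

Next, $H'(z)=zH(z)-\sqrt{2/\pi}$, and therefore

$$\lim_{u\uparrow1}\frac{H(z\sqrt u)-H(z)}{(1-u)H(z)}=z^2\Big(\frac1{\sqrt{2\pi}\,zH(z)}-\frac12\Big)<\frac{z^2}2 .$$

Fix $u<1$ for which the quotient on the left is less than $z^2/2$. Since $N\to z^2/2$, we eventually have $\bar v\ge u$ and

$$A_m(\theta,u)\le A_m(\theta)\,[1+N(1-u)].$$

The function $A_m(\theta,\cdot)$ is convex, so

$$A_m(\theta,\bar v)\le A_m(\theta)\,[1+N(1-\bar v)]\le A_m(\theta)\,e^{N(1-\bar v)}.$$

Now (11) gives $Q_n\le B_n$, a contradiction. ∎

We finally drop all conditions on the means.

**Theorem 3.3**

Let $K(n,\epsilon)$ be the supremum of $Q_n$ over all sequences of independent $[0,1]$-valued random variables.

(a) For $0<\epsilon<1$ and $n\ge2$, with $\theta$ and $r$ evaluated at $p=p^*$,

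$$K(n,\epsilon)\le R_m(\theta,r)\,e^{-nL}<e^{-nL}.$$

(b) As $\epsilon\to0$, uniformly in $n\ge3/\epsilon^2$,

$$K(n,\epsilon)=(2+O(\epsilon^2))\,\bar\Phi\big(\sqrt{2nL}\big).$$

(c) As $\epsilon\to0$, uniformly in $n\ge1$,

$$K(n,\epsilon)=(1+o(1))\,\Psi\big(\sqrt{2nL}\big).$$

The same statements hold for the supremum over Bernoulli sequences.

**Proof:** (a) For $p=p^*$ the hypothesis of Theorem 3.1 always holds, and $\chi=1$.

(b) Let $\epsilon$ be small and put $\zeta=\sqrt{2nL}$. All implied constants below are absolute, and $1/n\le\epsilon^2$. By (4), uniformly for $|p-\frac12|\le2\epsilon$,

$$h=4\epsilon(1+O(\epsilon^2)),\qquad g=2\epsilon^2(1+O(\epsilon^2)),\qquad\frac{\partial^2g}{\partial p^2}=O(\epsilon^2). \tag{12}$$

Since $H$ decreases and $zH(z)$ increases, multiplying the argument of $H$ by $1+O(\epsilon^2)$ multiplies its value by $1+O(\epsilon^2)$. Note also that $e^{-nL}H(\zeta)=2\bar\Phi(\zeta)$.

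For the upper bound take $p=p^*$. Then $r\le2\epsilon$ and $\theta\sqrt{2m}=\zeta(1+O(\epsilon^2))$, with $\zeta\ge2\sqrt3>3$. So Lemmas 2.5(b) and 2.4(c) apply, and give $R_m(\theta,r)\le(1+O(\epsilon^2))H(\zeta)$. Now use (a).

For the lower bound take $a=\lceil n(p^*+\epsilon)\rceil/n$ and $p=a-\epsilon$, with the corresponding $h$ and $g$. Then $|p-p^*|\le1/n$, so (12) gives $n(g-L)=O(\epsilon^2)$. Let $Y_i$ be Bernoulli with mean $p$ for $i\le n$ and mean $\frac12-\epsilon$ for $i>n$. The variable $U=\sum_{i\le n}(Y_i-a)$ is integer-valued.

Let $\tilde E$ denote expectation when $Y_1,\dots,Y_n$ have mean $a$ instead, and put $\tau=\max\{h,2h_0-h\}=4\epsilon(1+O(\epsilon^2))$. By (8) and a change of measure,

$$Q_n=e^{-ng}\tilde E\big[e^{-hU}\min\{1,e^{2h_0U}\}\big]\ge e^{-ng}\tilde Ee^{-\tau|U|}=e^{-ng}E\operatorname{Re}f(\tau C),$$

where $f$ is the $2\pi$-periodic function

$$f(u)=\tilde Ee^{\mathrm iuU}=\Big[e^{-\mathrm isu/2}\Big(\cos\frac u2+\mathrm is\sin\frac u2\Big)\Big]^n,\qquad s=2a-1=O(\epsilon).$$

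For $|u|\le\pi$ we have $\cos^n(u/2)\le|f(u)|\le e^{-c_1nu^2}$, with an absolute $c_1>0$. For $|u|\le1$, an argument of $f(u)$ is

$$n\Big[\arctan\Big(s\tan\frac u2\Big)-\frac{su}2\Big]=O(n\epsilon|u|^3).$$

In this range, therefore, $|f(u)|-\operatorname{Re}f(u)=O(n^2\epsilon^2u^6e^{-c_1nu^2})=O(\epsilon^2/n)$. For $1\le|u|\le\pi$ the same difference is at most $2e^{-c_1n}=O(n^{-2})=O(\epsilon^2/n)$. By periodicity and (9),

$$\begin{aligned}E\operatorname{Re}f(\tau C)&\ge E\big(1+\tanh^2(\tau/2)\,C^2\big)^{-n/2}-O(\epsilon^2/n)\\&\ge H\big(\sqrt n\tanh(\tau/2)\big)-O(\epsilon^2/n)\\&\ge(1-O(\epsilon^2))H(\zeta).\end{aligned}$$

The last step uses $1/H(\zeta)=O(\zeta)=O(\sqrt n)$. Hence $Q_n\ge(2-O(\epsilon^2))\bar\Phi(\zeta)$.

(c) For $n\epsilon^2\ge3$, use (b) and Lemma 2.6(a). Any sequence with $\epsilon\to0$ and $n\epsilon^2<3$ has a subsequence along which $2\epsilon\sqrt n\to z$, and then $\zeta\to z$ as well. Lemma 2.6(c) gives $\liminf K(n,\epsilon)\ge\Psi(z)$. Lemma 2.6(b), applied to nearly extremal laws along further subsequences on which the average variance converges, gives $\limsup K(n,\epsilon)\le\Psi(z)$. Since $\Psi$ is continuous and positive, (c) follows.

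All lower bounds came from Bernoulli sequences, which proves the last statement. ∎

**Remarks**

(i) Parts (a) and (b) of Theorem 3.2 give (3) and show that its first bound cannot be lowered. The same is true with the strict inequalities used by Mavrikiou (2007). Indeed, take Bernoulli variables with common mean $\frac12-\epsilon'$ and let $\epsilon'\downarrow\epsilon$.

(ii) For odd $n$ we do not claim that $B_n$ is attained. By Lemma 2.4(a), however, the sequence in Theorem 3.2(b) has $Q_n\ge B_{n+1}\ge\frac n{n+1}\sqrt{1-4\epsilon^2}\,B_n$.

(iii) The second condition in (1) is covered by Theorem 3.1 with $p=\frac12+\frac\epsilon3$ and $\epsilon<\frac38$. For $\epsilon\ge\frac38$ it makes $\bar Y_k-\bar p_k>\epsilon$ impossible. Christofides (1994) proved that $g(p,\epsilon)\ge-\frac12\ln(1-4\epsilon^2)$ for this $p$. So for fixed $\epsilon$, the bound (1) again gains a factor $O(n^{-1/2})$, although here we do not claim the best constant. When $n\ge3/(4\epsilon)$, the running means cannot pass from one condition in (1) to the other, since $|\bar p_{k+1}-\bar p_k|\le1/(k+1)$.

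(iv) Theorem 3.3(a) is strictly sharper than both (2) and $e^{-nL}$ for all $n\ge2$ and $0<\epsilon<1$. When $\epsilon\to0$ and $n\epsilon^2\to\infty$, it gains the factor $(1+o(1))/(\epsilon\sqrt{2\pi n})$ over $e^{-nL}$, and part (b) shows that no more can be gained.
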